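# Sample Efficiency of Consistency Regularization Depends on the Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation consistency (DAC) requires a representation to agree on a sample and its augmentations, but leaves open which representation to use. We show that in a two-layer ReLU network this choice changes the order of the sample complexity. Each sample receives $\alpha$ additive Gaussian augmentations in $k$ irrelevant coordinates, with $1\ll\alpha\ll k$. Consistency before the ReLU needs $k/\alpha$ samples, and consistency after the ReLU needs order $k/\sqrt\alpha$. Consistency at the output needs $\Omega(k)$, as does empirical risk minimization on augmented data (DA-ERM). In the middle case we find the exact limit of the trained network. It solves a Huber regression problem and can undergo a discontinuous transition at $\sqrt{\pi/2}\,k/\sqrt\alpha$ samples. We also find the sharp sample size at which consistency forces invariance, which corrects an earlier bound.

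## 1 Introduction

There are two standard ways to use augmented samples. DA-ERM adds them to the training set with copied labels. DAC writes the model as $h=f_h\circ\phi_h$ and asks $\phi_h$ to take the same value on a sample and on its augmentations.

Yang et al. (2022) proved that DAC is the more efficient choice in linear regression, where it removes the directions that the augmentations perturb. A neural network, however, can be split as $f_h\circ\phi_h$ in several ways. Their analysis of two-layer networks constrains the hidden activations, while their experiments constrain the predictions. This leads to our question:

<p align="center"><i>Does the value of an augmentation depend on where consistency is enforced?</i></p>

It does. With the network and the data held fixed, $\alpha$ augmentations save a factor of order $\alpha$, $\sqrt\alpha$, or at most a constant, depending on the layer. The intermediate rate arises because a ReLU neuron can be consistent either by being invariant or by being switched off.

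Our **main contributions** are:

- **A square-root law for hidden-layer DAC.** We determine the limiting predictor at the scale $N\asymp k/\sqrt\alpha$, for every teacher network, noise level and weight decay (Theorem 1).
- **A separation between layers, and from DA-ERM.** Pre-activation DAC has a sharp threshold at $k/\alpha$. Output DAC and DA-ERM converge to the zero function whenever $N=o(k)$, however they are tuned (Theorem 2).
- **A sharp threshold for invariance.** Hidden-layer consistency forces invariance only from $N\sim k/(2\tau^2\log\alpha)$ on, where $\tau$ is the augmentation scale (Theorem 3). The two-layer bound of Yang et al. therefore needs an additional term, which we supply.

## 2 Related Work

**Empirical findings.** Fan et al. (2021) compare consistency terms on features and on predictions. Gautam et al. (2026) study consistency training at several places in a transformer.

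**Theoretical studies.** The closest work is Yang et al. (2022), whose network class and hard constraint we adopt. Their comparison with DA-ERM for networks does not include a proved lower bound. Heinze-Deml and Meinshausen (2021) and Bai et al. (2025) give guarantees for linear predictors trained with invariant pairs. Mei et al. (2021) and Morisset et al. (2026) analyze augmentation with kernels or random features. Tahmasebi et al. (2026) show, for projection estimators, that the non-invariant part of the error is inversely proportional to the number of sampled group elements. In these results the features are fixed, so the choice of layer does not arise.

Our proofs use several existing ideas. The variation norm of a network is studied by Bach (2017). Without augmentation, Bubeck et al. (2020) study the weight needed to memorize labels, and Wang et al. (2022) find recovery transitions at sample sizes proportional to the dimension. Keeping whole clouds of points on one side of a hyperplane is the manifold capacity problem of Chung et al. (2018). The equivalence between $\ell_1$-penalized residuals and the Huber loss is classical; see She and Owen (2011). We also use the sorted-block inequality of Candès et al. (2006).

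## 3 Problem Setup and Three Kinds of Consistency

Let $x=(u,v)\in\mathbb R^{d_0}\times\mathbb R^k$ be standard Gaussian, with $d_0\ge1$. The label is
$$y=h^*(u)+\epsilon,\qquad h^*(u)=\sum_l w_l^*(u^\top b_l^*)_+,\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$
where the sum is finite, $\|b_l^*\|=1$, and the noise is independent of $x$. We observe $N$ independent samples, stacked as $X=[U,V]$ and $\mathbf y$. Each sample has $\alpha$ label invariant augmentations
$$x_{i,j}=x_i+\tau(0,\xi_{i,j}),\qquad \xi_{i,j}\overset{\rm iid}{\sim}\mathcal N(0,I_k),\quad j\in[\alpha].$$
This is the jitter of Example 2 in Yang et al. Their augmentation rank is $d_{\rm aug}=\min(k,\alpha N)$. We set $\xi_{i,0}=0$, so that $x_{i,0}=x_i$.

We train networks $h(x)=\sum_{l\le q}w_l(x^\top b_l)_+$ with $\|b_l\|=1$ and width $q>(1+\alpha)N$.

**Definition 1.** A network is

- *pre-activation consistent* if $x_{i,j}^\top b_l=x_i^\top b_l$ for all $i,j,l$;
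- *hidden-layer consistent* if $(x_{i,j}^\top b_l)_+=(x_i^\top b_l)_+$ for all $i,j,l$;
- *output consistent* if $h(x_{i,j})=h(x_i)$ for all $i,j$.

A neuron $b=(b^u,b^v)$ is *invariant* if $b^v=0$. It is *spurious* if it is hidden-layer consistent but not invariant.

For each kind of consistency, DAC minimizes
$$\frac1{2N}\|\mathbf y-h(X)\|_2^2+\eta\|w\|_1 \tag{1}$$
over the consistent networks. By homogeneity, the penalty is ordinary weight decay. For $\eta=0$ we take a consistent interpolant of least $\|w\|_1$. DA-ERM drops the constraint and averages the loss over all $(1+\alpha)N$ points. The excess risk is $L(h)=\mathbb E(h(x)-h^*(u))^2$.

Throughout, $d_0$, $h^*$, $\sigma\ge0$ and $\tau>0$ are fixed, while
$$k,N,\alpha\to\infty,\qquad \alpha/k\to0.$$
Limits are in probability and hold uniformly over all global minimizers $\hat h$. "With high probability" means with probability tending to one.

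## 4 Hidden-Layer Consistency

For a function $g$ on $\mathbb R^{d_0}$, let $\|g\|_{\mathcal V}$ be the least total variation of a signed measure $\mu$ on the unit sphere with $g(u)=\int(u^\top b)_+\,d\mu(b)$. Given $\gamma>0$ and $\eta\ge0$, define the soft threshold and the Huber loss by
$$T(r)=\operatorname{sign}(r)(|r|-2\gamma\eta)_+,\qquad H(r)=\begin{cases}\dfrac{r^2-T(r)^2}{2\eta},&\eta>0,\\[4pt] 2\gamma|r|,&\eta=0.\end{cases}$$
Let $\mathcal G^*$ be the set of minimizers of the $d_0$-dimensional problem
$$J(g)=\|g\|_{\mathcal V}+\mathbb E\,H(y-g(u)),$$
and put $\gamma_*=\sqrt{\pi/2}$.

**Theorem 1 (Limit of hidden-layer DAC).** *Fix $\eta\ge0$ and suppose $N\sqrt\alpha/k\to\gamma\in(0,\infty)$. Then $\mathcal G^*$ is nonempty, and hidden-layer DAC satisfies*
$$\inf_{g\in\mathcal G^*}\Big\|\hat h-g-\frac{\gamma}{\gamma_*}\mathbb E\,T(y-g(u))\Big\|_{L^2}\to0 .$$

**Corollary 1 (Square-root law).** *In this setting:*

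1. *If $\gamma<\gamma_*$, then $\hat h$ converges to a constant, for every $h^*$, $\sigma$ and $\eta$.*
2. *If $\gamma>\gamma_*$, $\sigma=\eta=0$, and all $w_l^*\ge0$, then $L(\hat h)\to0$.*
3. *For every $h^*$ and $\sigma$ there are constants $C,C'$ such that, for $\gamma\ge2$ and $\eta=C\sqrt{\log\gamma}/\gamma$, we have $L(\hat h)\le C'\sqrt{\log\gamma}/\gamma+o_P(1)$.*

**Remark 1 (Where the square root comes from).** A spurious neuron that fires on $m$ samples must be orthogonal to their $\alpha m$ perturbations, which leaves it $k-\alpha m$ directions. Its activations can then sum to about $\sqrt{m(k-\alpha m)}$. The maximum over $m$ is
$$R=\frac{k}{2\sqrt\alpha}.$$
So the network can memorize a residual vector $r$ at weight about $\|r\|_1/R$. This turns the square loss into a Huber loss. Learning begins when invariant neurons become cheaper than memorization.

**Example 1.** For a nonzero teacher with nonnegative outer weights and $\sigma=\eta=0$,
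$$L(\hat h)\to\begin{cases}\operatorname{Var}(h^*)+(1-\gamma/\gamma_*)^2(\mathbb Eh^*)^2,&\gamma<\gamma_*,\\ 0,&\gamma>\gamma_*.\end{cases}$$
The risk jumps from that of the best constant to zero. The location of the jump does not depend on the teacher, on $d_0$, or on $\tau$.

## 5 Beyond the Hidden Layer

We now move the constraint one step in either direction.

**Theorem 2 (The other two layers).** *Let $\eta\ge0$ be arbitrary, possibly depending on the data, and fix $\varepsilon\in(0,1)$.*

*(a) If $N\le(1-\varepsilon)k/\alpha$, pre-activation DAC has $\|\hat h\|_{L^2}\to0$. If $N\ge k/\alpha$, it almost surely coincides with training on $u$ alone.*

*(b) If $N=o(k)$, both output DAC and DA-ERM have $\|\hat h\|_{L^2}\to0$. For $\eta>0$, this remains true if the output constraint is replaced by any nonnegative penalty that vanishes on output consistent networks.*

The scale $N\asymp k$ is that of the usual norm-based bounds with no augmentation at all (Bach, 2017). Thus the methods in part (b) gain no factor that grows with $\alpha$. At $N=\gamma k/\sqrt\alpha$ with $\gamma$ large, hidden-layer DAC has small risk, while DA-ERM on the same data predicts zero.

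## 6 When Consistency Implies Invariance

Hidden-layer DAC generalizes long before its constraint excludes spurious neurons.

**Theorem 3 (Invariance threshold).** *Let $N_{\rm inv}=k/(2\tau^2\log\alpha)$ and fix $\varepsilon\in(0,1)$. With high probability, spurious neurons exist if $N\le(1-\varepsilon)N_{\rm inv}$, and none exists if $N\ge(1+\varepsilon)N_{\rm inv}$.*

In the arXiv version of Yang et al., Lemma 2 asserts that the learned neurons are invariant once $\alpha N\ge4d_{\rm aug}$. Its proof shows that a fixed neuron fires on a quarter of the samples, but a learned neuron need not do so. The resulting bound (their Theorems 3 and 6) fails as stated.

**Example 2.** Take $N=\lceil4k/\alpha\rceil$ and $\sigma>0$. By Lemma 3(b) below, ten consistent neurons fit $\mathbf y$ exactly with $\|w\|_1=O_P(\alpha^{-1/2})$. Hence, for any fixed $C_w>0$, hidden-layer consistent least squares under $\|w\|_1\le C_w$ interpolates with high probability. Its in-sample risk tends to $\sigma^2$, whereas the stated bound is $O(N^{-1/2})$. Their assumption that the perturbations have a density holds here on the perturbed coordinates. It holds on the whole space if $d_0=0$ and $h^*=0$, where the same construction applies.

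One extra term repairs the bound, for any design and any $\alpha\ge1$.

**Proposition 4.** *Fix the inputs and augmentations. Let $\Delta$ have rows $x_{i,j}-x_i$, $j\ge1$, and rank $d_{\rm aug}\ge1$. Suppose any $d_{\rm aug}$ of its rows are independent, the teacher's neurons lie in $\ker\Delta$, and $\|w^*\|_1\le C_w$. Put $m=d_{\rm aug}/\alpha$ and $C_N^2=\frac1N\sum_i\|P_{\ker\Delta}x_i\|^2$. Let $\Lambda$ be the largest operator norm of a submatrix of $X$ with fewer than $m$ rows. Then hidden-layer consistent least squares under $\|w\|_1\le C_w$, at any width at least the teacher's, satisfies*
$$\mathbb E_\epsilon\frac1N\|\hat h(X)-h^*(X)\|_2^2\lesssim\sigma C_w\Big(\frac{C_N}{\sqrt N}+\frac{\Lambda\sqrt{m\log(eN/m)}}{N}\Big).$$

## 7 Conclusion

Enforcing consistency before the ReLU, after it, or at the output leads to sample sizes $k/\alpha$, $k/\sqrt\alpha$ and $\Omega(k)$. In each case the obstacle is the weight at which a consistent network can memorize its labels. The sharp results concern global minimizers of bias-free networks under additive Gaussian augmentation. They do not cover gradient dynamics, other augmentations, or the exact threshold at fixed $\alpha$.

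## Appendix A. Memorization by Consistent Neurons

In the appendices, $o(\cdot)$ and $O(\cdot)$ are in probability and uniform over the neurons, subsets and minimizers considered. Facts (F1)–(F3) and Lemma 5 are in Appendix E.

For $S\subseteq[N]$, let $P_S$ project $\mathbb R^k$ onto the orthogonal complement of $\{\xi_{i,j}:i\in S,\ j\in[\alpha]\}$. For $z\in\mathbb R^k$, define $M(z)\in\mathbb R^N$ by $M(z)_i=\max_j|\xi_{i,j}^\top z|$. For independent standard normals $G_j$, put
$$\kappa^2=\mathbb E\max_{j\le\alpha}G_j^2,\qquad D=(\tau\kappa+3\tau+3)\sqrt N=(1+o(1))\,\tau\sqrt{2N\log\alpha}.$$

**Lemma 1.** *Almost surely, every spurious neuron $b$ has an active set $S=\{i:x_i^\top b>0\}$ with $\alpha|S|<k$ and $P_Sb^v=b^v$.*

*Proof.* For $i\in S$, consistency gives $\xi_{i,j}^\top b^v=0$ for all $j$. Almost surely any $k$ of the vectors $\xi_{i,j}$, $j\ge1$, are independent (as in Lemma 1 of Yang et al.). Since $b^v\ne0$, we get $\alpha|S|<k$. ∎

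**Lemma 2.** *With probability at least $1-3e^{-N}$, the following holds for all $S$ with $k-\alpha|S|>D^2$, all $s\in\{\pm1\}^N$ and all $t\in[0,\infty)^N$. There is a vector $b=(0,z)$ such that*
$$s_i\,x_{i,j}^\top b\ge t_i\quad\text{for all } i \text{ and } 0\le j\le\alpha,\qquad \|b\|\le\frac{\|t\|_2}{\sqrt{k-\alpha|S|}-D},$$
*with equality in the first relation whenever $i\in S$.*

*Proof.* Let $E_S$ be the row space of $VP_S$. It has dimension $N$ and is independent of $\{\xi_{i,j}:i\notin S\}$. Also $M(z)_i=0$ for $z\in E_S$ and $i\in S$. Apply (F1) and Lemma 5 with deviation $2\sqrt N$, and take a union bound over the at most $2^N$ sets. With the stated probability,
$$\sigma_{\min}(VP_S)\ge\sqrt{k-\alpha|S|}-3\sqrt N,\qquad \|M(z)\|_2\le(\kappa+3)\sqrt N\,\|z\|\quad(z\in E_S).$$
Since $|M(z)-M(z')|\le M(z-z')$ entrywise, the map
$$z\mapsto(VP_S)^\dagger\big(s\odot(t+\tau M(z))\big)$$
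is a contraction of $E_S$. Its fixed point satisfies $s_iv_i^\top z=t_i+\tau M(z)_i$, which gives the inequalities and the equalities. It also satisfies $\sigma_{\min}(VP_S)\|z\|\le\|t\|_2+\tau(\kappa+3)\sqrt N\|z\|$, which gives the norm bound. ∎

**Lemma 3.** *With high probability, for every $r\in\mathbb R^N$ there is a network with $h(X)=r$ as follows.*

*(a) If $\alpha N\le(1-\varepsilon)k$, it is pre-activation consistent and $\|w\|_1=O(\|r\|_2/\sqrt k)$.*

*(b) If $N\log\alpha=o(k)$, it is hidden-layer consistent, has at most $N/\lfloor k/(2\alpha)\rfloor+2$ neurons, and*
$$\|w\|_1\le(1+o(1))\|r\|_1/R+O(\|r\|_2/\sqrt k).$$

*Proof.* In both cases $D=o(\sqrt k)$. We normalize each vector $b$ by moving its norm into the outer weight.

(a) Apply Lemma 2 with $S=[N]$, $t=|r|$ and $s$ the signs of $r$. Use the network $(x^\top b)_+-(-x^\top b)_+$.

(b) Let $m=\lfloor k/(2\alpha)\rfloor$. Sort the positive entries of $r$ in decreasing order, and cut them into blocks $S_1,S_2,\dots$ of size $m$, the last possibly shorter. For a block $S$, apply Lemma 2 with $t=r\mathbf 1_S$, and with $s=1$ on $S$ and $s=-1$ elsewhere. This gives
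$$(x_{i,j}^\top b)_+=r_i\mathbf 1\{i\in S\},\qquad\|b\|\le(1+o(1))\sqrt{2/k}\,\|r_S\|_2.$$
By the sorting, $\|r_{S_{p+1}}\|_2\le\|r_{S_p}\|_1/\sqrt m$, and the first block has norm at most $\|r\|_2$. Sum over the blocks and use $\sqrt{2/(km)}=(1+o(1))/R$. Treat the negative entries in the same way, with negative outer weights. ∎

Any of these networks can be padded to width $q$ with invariant neurons of weight zero.

## Appendix B. Hidden-Layer Consistency

### B.1 Proof of Theorem 1

Put $\beta=2\gamma$, so that $N/R\to\beta$. Let $Q(e)=e^2/(2\eta)$. For $\eta=0$, let $Q(0)=0$ and $Q=\infty$ elsewhere. Then $\hat h$ minimizes
$$F(h)=\|w\|_1+\frac1N\sum_iQ(y_i-h(x_i)).$$
For all real $a$ and $e$,
$$\beta|a|+Q(e-a)\ge H(e)+Q(a-T(e)),\tag{2}$$
with equality at $a=T(e)$. For $\eta>0$ this is strong convexity in $a$, and for $\eta=0$ it is immediate.

Each ball $\{\|g\|_{\mathcal V}\le B\}$ is compact in the supremum norm on the unit sphere, by weak compactness of measures and equicontinuity. By homogeneity, $|g(u)-g'(u)|\le\|u\|\,\|g-g'\|_\infty$. This has two consequences.

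- The functional $J$ is lower semicontinuous with compact sublevel sets. So it attains its minimum $J^*$, and $J(g)\to J^*$ forces $g$ to approach $\mathcal G^*$.
- For Lipschitz $\psi$, a finite net shows that $\frac1N\sum_i\psi(y_i-g(u_i))\to\mathbb E\psi(y-g(u))$ uniformly on each ball.

**Step 1: an upper bound on the objective.** Fix $\delta>0$. Discretizing the measure of a minimizer gives a finite invariant network $g$ whose weight plus $\mathbb EH(y-g(u))$ is at most $J^*+\delta$. Add to it the network of Lemma 3(b) for $r_i=T(y_i-g(u_i))$. Since $\|r\|_2=O(\sqrt N)=o(\sqrt k)$, the added weight is at most $\beta\|r\|_1/N+o(1)$. By the equality case of (2), and since $\delta$ is arbitrary,
$$F(\hat h)\le J^*+o(1).\tag{3}$$
In particular, $\|\hat w\|_1\le J^*+1$ with high probability.

**Step 2: what one spurious neuron can do.** For $\alpha|S|<k$, let $p_S=P_S\sum_{i\in S}v_i$. Given the $\xi_{i,j}$, the inner product $\langle p_S,p_{S'}\rangle$ is a Gaussian quadratic form with matrix $\mathbf 1_S\mathbf 1_{S'}^\top\otimes P_SP_{S'}$. This matrix has operator norm at most $k/\alpha$ and Frobenius norm at most $k^{3/2}/\alpha$.

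By (F2), for $\delta\in(0,1)$, a deviation of $\delta k^2/\alpha$ from the mean has probability at most $2e^{-c\delta^2k}$. There are at most $(eN\alpha/k)^{k/\alpha}=e^{o(k)}$ sets. Hence, uniformly,
$$\langle p_S,p_{S'}\rangle=|S\cap S'|\operatorname{tr}(P_SP_{S'})+o(R^2).$$
Since $|S|(k-\alpha|S|)\le R^2$, this gives
$$\|p_S\|\le(1+o(1))R,\qquad|\langle p_S,p_{S'}\rangle|\le k|S\cap S'|+o(R^2).\tag{4}$$
Let $b$ be spurious, and let $S$ be any subset of its active set. We have $|\sum_{i\in S}u_i^\top b^u|\le\sqrt{k/\alpha}\,\|U\|_F=o(R)$. So Lemma 1 gives
$$\sum_{i\in S}x_i^\top b=\langle p_S,b^v\rangle+o(R)\le(1+o(1))R.\tag{5}$$

**Step 3: a matching lower bound.** Write $\hat h=\hat g+\hat f$, where $\hat g$ collects the invariant neurons and $\hat f$ the spurious ones. From now on, sums over $l$ run over the spurious neurons. Put
$$W=\sum_l|w_l|,\qquad a_l=(Xb_l)_+,\qquad r=\hat f(X)=\sum_lw_la_l.$$
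By (5), $\|r\|_1/R\le W+o(1)$. Thus $\|r\|_1/R=\beta\|r\|_1/N+o(1)$. Inequality (2) and the uniform law of large numbers give
$$F(\hat h)\ge J(\hat g)+\Big(W-\frac{\|r\|_1}R\Big)+\frac1N\sum_iQ\big(r_i-T(y_i-\hat g(u_i))\big)-o(1).$$
The three terms are at least $J^*$, $-o(1)$ and $0$, respectively. Comparing with (3),
$$J(\hat g)\to J^*,\qquad W-\frac{\|r\|_1}R\to0,\qquad\frac1N\sum_i\big(r_i-T(y_i-\hat g(u_i))\big)^2\to0.\tag{6}$$
So $\hat g$ approaches $\mathcal G^*$, and $\|r\|_2=O(\sqrt N)$.

**Step 4: the mean of $\hat f$ on a fresh input.** By (5), each number $1-\|a_l\|_1/R$ is at least $-o(1)$. Their sum with weights $|w_l|$ is at most $W-\|r\|_1/R=o(1)$. Hence $\sum_l|w_l|\,\big|1-\|a_l\|_1/R\big|\to0$. Using (6),
$$\mathbb E_x\hat f=\frac{\sum_lw_l}{\sqrt{2\pi}}=\frac{\sum_ir_i}{R\sqrt{2\pi}}+o(1)=\frac\gamma{\gamma_*}\,\mathbb E\,T(y-\hat g(u))+o(1),$$
where the last expectation is over a fresh sample.

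**Step 5: the variance of $\hat f$.** Let $S_l$ be the active set of $b_l$, and let $\omega_i=\sum_{l:\,i\in S_l}|w_l|$. Then $\sum_i\omega_i\le Wk/\alpha$. So the set $I=\{i:\omega_i>\alpha^{-1/4}\}$ has size at most $Wk\alpha^{-3/4}=o(N)$, and
$$\sum_{i\in I}|r_i|\le\sqrt{|I|}\,\|r\|_2=o(R).$$
Put $\tilde b_l=(0,p_{S_l\setminus I})/R$. By (6) and (5),
$$W-o(1)\le\frac1R\sum_{i\notin I}|r_i|\le\sum_l|w_l|\langle\tilde b_l,b_l\rangle+o(1).$$
Since $\|b_l\|=1$ and $\|\tilde b_l\|\le1+o(1)$, it follows that $\sum_l|w_l|\,\|b_l-\tilde b_l\|^2\to0$. Now (F3), Cauchy–Schwarz and (4) give
$$\operatorname{Var}_x\hat f\le\sum_{l,l'}|w_lw_{l'}|\,|\langle b_l,b_{l'}\rangle|\le\frac k{R^2}\sum_{i\notin I}\omega_i^2+o(1)\le4W\alpha^{-1/4}+o(1)\to0.$$
The map $g\mapsto\mathbb ET(y-g(u))$ is Lipschitz in $L^2$, so Steps 3–5 prove the theorem. ∎

### B.2 Proof of Corollary 1

Every $g$ satisfies $\|g\|_{\mathcal V}\ge\sqrt{2\pi}\,\mathbb E|g|$, with equality for networks with nonnegative outer weights. Note that $\sqrt{2\pi}=2\gamma_*$.

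1. The loss $H$ is $2\gamma$-Lipschitz, so $J(g)-J(0)\ge2(\gamma_*-\gamma)\mathbb E|g|$. Hence $\mathcal G^*=\{0\}$.

2. By the triangle inequality,
$$J(g)\ge2\gamma_*\mathbb E|g|+2\gamma\,\mathbb E|h^*-g|\ge J(h^*)+2(\gamma-\gamma_*)\mathbb E|h^*-g|.$$
Hence $\mathcal G^*=\{h^*\}$, and the constant in Theorem 1 is zero.

3. Let $g\in\mathcal G^*$ and $A=\|h^*\|_{\mathcal V}$. Since $H$ is even and convex and $\epsilon$ is symmetric, $\mathbb EH(y-g)\ge\mathbb EH(\epsilon)$. So $J(g)\le J(h^*)$ implies $\|g\|_{\mathcal V}\le A$. Thus $|y-g(u)|\le2A\|u\|+|\epsilon|$, a fixed sub-Gaussian variable.

   The threshold in $T$ is $2C\sqrt{\log\gamma}$, so $\mathbb E[T(y-g)^2]\le\gamma^{-4}$ for $C$ large. Multiplying $J(g)\le J(h^*)$ by $2\eta$ gives $L(g)\le2\eta A+\gamma^{-4}$. The constant in Theorem 1 is at most $1/\gamma$ in absolute value. ∎

## Appendix C. Pre-activation and Output Consistency

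Suppose an admissible network of weight $W$ has zero training loss and zero consistency penalty. Then every minimizer satisfies $\|\hat h\|_{L^2}\le\|\hat w\|_1\le W$, whatever $\eta$ is. So the negative claims of Theorem 2 follow once we interpolate with weight $o(1)$.

*Proof of Theorem 2(a).* The first claim follows from Lemma 3(a), since $\|\mathbf y\|_2=O(\sqrt N)=o(\sqrt k)$. If $\alpha N\ge k$, the $\xi_{i,j}$ span $\mathbb R^k$ almost surely. The pre-activation consistent neurons are then exactly the invariant ones. ∎

For part (b) we first build a function whose Gaussian smoothing is flat at two prescribed variances. Let $\varphi$ be the standard normal density, and let $G\sim\mathcal N(0,1)$.

**Lemma 4.** *There are constants $\rho_*>0$ and $K\ge1$ with the following property. For all $\rho',\rho''\in[0,\rho_*]$ there is an even $\nu\in C_c^\infty(-1,1)$ with $\|\nu\|_{C^4}\le K$, $|\nu|\le K\varphi$, and $\int s^p\nu(s)\,ds=0$ for $p=0,2,4$, such that*
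$$\Psi(\rho):=\int\nu(s)\,\mathbb E|s+\sqrt\rho\,G|\,ds$$
*satisfies $|\Psi(\rho)-1|\le K\min(|\rho-\rho'|,|\rho-\rho''|)^3$ for all $\rho\ge0$.*

*Proof.* The heat equation gives $\Psi^{(p)}(\rho)=2^{1-p}\,\mathbb E\nu^{(2p-2)}(\sqrt\rho\,G)$ for $p\ge1$. Impose the three moment conditions. Also require the six Newton divided differences of $\Psi$ at the nodes $(\rho',\rho',\rho',\rho'',\rho'',\rho'')$ to be $(1,0,0,0,0,0)$.

These nine linear functionals of $\nu$ depend continuously on $(\rho',\rho'')$. At $(0,0)$ they are nonzero multiples of
$$\int\nu,\quad\int s^2\nu,\quad\int s^4\nu,\quad\int|s|\nu,\quad\nu(0),\ \nu''(0),\ \nu^{(4)}(0),\ \nu^{(6)}(0),\ \nu^{(8)}(0).$$
These are linearly independent on even test functions, hence on some fixed nine-dimensional subspace. In that subspace, the system has a uniformly bounded solution for all small $\rho',\rho''$. Then $\Psi-1$ and its first two derivatives vanish at both nodes, and $\Psi'''$ is uniformly bounded. Taylor's theorem finishes the proof. ∎

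*Proof of Theorem 2(b).* Write $v_{i,j}=v_i+\tau\xi_{i,j}$. There are $n=(1+\alpha)N\le k^2$ such points. The notation $\tilde O$ hides powers of $\log k$, and all estimates below hold simultaneously with high probability.

**Step 1: a mixture of neurons with small weight.** Let $z_i=P_{\{i\}}v_i/\|P_{\{i\}}v_i\|^2$, so that $z_i^\top v_{i,j}=1$ for $0\le j\le\alpha$. The $z_i$ are independent and rotation invariant, and $z_{i'}$ is independent of $v_{i,j}$ for $i'\ne i$. Gaussian and spherical tail bounds therefore give
$$\|z_i\|\le2/\sqrt k,\qquad|z_{i'}^\top v_{i,j}|=\tilde O(k^{-1/2}),\qquad|z_{i'}^\top z_i|=\tilde O(k^{-3/2})\quad(i'\neq i).\tag{7}$$
Put $A_i=K(1+|y_i|)=\tilde O(1)$ and $\rho_i=A_i^{-2}\sum_{i'\ne i}A_{i'}^2\|z_{i'}\|^2$. Then $\max_i\rho_i=O(N/k)\to0$. Let $\nu_i$ and $\Psi_i$ be given by Lemma 4 at the nodes $\rho_i$ and $(1+\tau^2)\rho_i$.

Given the data, draw independent $s_i$ with densities $\varphi+(y_i/A_i)\nu_i$. These are probability densities whose first four moments are Gaussian. Draw also independent standard normals $G_i$, and define
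$$f(x)=\mathbb E_s\Big|\sum_iA_is_i\,z_i^\top v\Big|-\mathbb E_G\Big|\sum_iA_iG_i\,z_i^\top v\Big|.$$
Since $|a|=a_++(-a)_+$, this is a mixture of ReLU neurons. Its total weight is at most $4(\sum_iA_i^2\|z_i\|^2)^{1/2}=O(\sqrt{N/k})$.

**Step 2: the mixture nearly interpolates.** Fix $(i,j)$, and let $\zeta_{i'}=A_{i'}z_{i'}^\top v_{i,j}/A_i$ for $i'\ne i$. The first term of $f(x_{i,j})$ is $A_i\,\mathbb E|s_i+\sum_{i'\ne i}\zeta_{i'}s_{i'}|$.

The second derivative of $a\mapsto\mathbb E|s_i+a|$ is twice the density of $s_i$, so its fifth derivative is bounded. Replace the $s_{i'}$, $i'\ne i$, by $G_{i'}$ one at a time, as in Lindeberg's method. Four moments match, so the total error is $O(A_i\sum_{i'}|\zeta_{i'}|^5)=\tilde O(k^{-3/2})$. Therefore
$$f(x_{i,j})=y_i\Psi_i(\|\zeta\|^2)+\tilde O(k^{-3/2}).$$
Given $\mathbf y$ and $(z_{i'})_{i'\ne i}$, the quantity $\|\zeta\|^2$ is a quadratic form in the Gaussian vector $v_{i,j}$. Its mean is $\rho_i$ if $j=0$, and $(1+\tau^2)\rho_i$ otherwise. By (7), its matrix has Frobenius norm $\tilde O(k^{-1/2})$. So (F2) places it within $\tilde O(k^{-1/2})$ of its mean. Lemma 4 then gives
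$$e_{i,j}:=y_i-f(x_{i,j})=\tilde O(k^{-3/2}),\qquad\|e\|_2=\tilde O(k^{-1/2}).$$

**Step 3: an exact correction.** Index the $n$ points by $a$, and let $\hat v_a=v_a/\|v_a\|$. We have $\|v_a\|\ge\sqrt k/2$. For $a\ne a'$ we also have $|\hat v_a^\top\hat v_{a'}|\le\theta$, for any fixed $\theta\in((1+\tau^2)^{-1/2},1)$.

For $Z\sim\mathcal N(0,I_k)$, let $\Gamma_{aa'}=\mathbb E(Z^\top\hat v_a)_+(Z^\top\hat v_{a'})_+$. Every term in the expansion (F3) of $\Gamma$ is positive semidefinite. For an even $p=O(\log k)$ with $n\theta^p\le1/2$, the $p$-th term is at least $c_pI/2$, by diagonal dominance. Hence $\|\Gamma^{-1}\|=\tilde O(1)$.

Put $e'_a=e_a/\|v_a\|$ and $\chi(Z)=\sum_a(\Gamma^{-1}e')_a(Z^\top\hat v_a)_+$. The mixture $\mathbb E[\chi(Z)(Z^\top v)_+]$ equals $e_a$ at $v_a$. Its weight is at most
$$\mathbb E|\chi(Z)|\,\|Z\|\le\sqrt{k\,e'^\top\Gamma^{-1}e'}=\tilde O(k^{-1/2}).$$
Adding it to $f$ fits all $n$ points exactly, with weight $o(1)$. By Carathéodory's theorem, $n+1\le q$ neurons reproduce these $n$ values with no greater weight. This network is output consistent and has zero DA-ERM loss. ∎

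## Appendix D. Consistency and Invariance

*Proof of Theorem 3.* If $N\le(1-\varepsilon)N_{\rm inv}$, then eventually $D^2<k-\alpha$. Lemma 2 with $S=\{1\}$, $t=(1,0,\dots,0)$ and $s=(1,-1,\dots,-1)$ gives a spurious neuron.

For the converse, extra samples only add constraints, so take $N=\lceil(1+\varepsilon)N_{\rm inv}\rceil$. Let $\Phi(z)=\sum_i\max_{0\le j\le\alpha}\xi_{i,j}^\top z$, a sum of nonnegative terms. We claim that
$$\inf_{\|z\|=1}\Phi(z)\ge(1-o(1))N\sqrt{2\log\alpha}.\tag{8}$$
Fix $\delta\in(0,1/2)$ and a unit vector $z$. For large $\alpha$, each term is below $(1-\delta)\sqrt{2\log\alpha}$ with probability at most $e^{-\alpha^\delta}$. So this happens for at least $\delta N$ terms with probability at most $2^Ne^{-\delta N\alpha^\delta}$. Since $N\alpha^\delta/k\to\infty$, we may take a union bound over a $\delta$-net of size $(3/\delta)^k$. By Lemma 5, $\Phi$ has Lipschitz constant $O(\sqrt{Nk})=O(N\sqrt{\log\alpha})$. Letting $\delta\to0$ proves (8).

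Suppose $b$ is spurious. Consistency gives $|x_i^\top b|\ge\tau\max_j\xi_{i,j}^\top b^v$ for every $i$, whether active or not. By (8),
$$\|Xb\|_1\ge(\sqrt{1+\varepsilon}-o(1))\sqrt{Nk}\,\|b^v\|.$$
On the other hand, Lemma 1 gives $\|(Xb)_+\|_1\le\sqrt{k/\alpha}\,\|X\|=o(N)$. Also $\|\sum_iu_i\|=O(\sqrt N)$ and $\|\sum_iv_i\|=(1+o(1))\sqrt{Nk}$. Therefore
$$\|Xb\|_1=2\|(Xb)_+\|_1-\sum_ix_i^\top b\le o(N)+(1+o(1))\sqrt{Nk}\,\|b^v\|.$$
The two bounds force $\sqrt{Nk}\,\|b^v\|=o(N)$ and $\|Xb\|_1=o(N)$. Hence $\|b^u\|\to1$ and
$$\|Ub^u\|_1\le\|Xb\|_1+\sqrt N\,\|V\|\,\|b^v\|=o(N).$$
But $\|Ue\|_1/N\to\sqrt{2/\pi}$ uniformly over unit vectors $e\in\mathbb R^{d_0}$, a contradiction. ∎

*Proof of Proposition 4.* The teacher is feasible. So the basic inequality for least squares bounds the in-sample risk by $\frac{4C_w}N\sup_b|\epsilon^\top(Xb)_+|$, where the supremum is over consistent unit neurons.

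For $b\in\ker\Delta$, Gaussian contraction bounds the expected supremum by $2\sigma C_N\sqrt N$, as in Yang et al. By the argument of Lemma 1, every other consistent neuron fires on fewer than $m$ samples. It therefore satisfies $|\epsilon^\top(Xb)_+|\le\Lambda\max_{|S|<m}\|\epsilon_S\|_2$. There are at most $(eN/m)^m$ such sets, so Gaussian concentration bounds the expected maximum by $C\sigma\sqrt{m\log(eN/m)}$. ∎

## Appendix E. Technical Lemmas

We use three standard facts. See Vershynin (2018) for the first two and for the Gaussian tools in Lemma 5.

**(F1)** The singular values of an $n\times p$ standard Gaussian matrix, $n\le p$, lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** (Hanson–Wright.) For a standard Gaussian vector $Z$ and a square matrix $A$,
$$\mathbb P(|Z^\top AZ-\operatorname{tr}A|>t)\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$

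**(F3)** For unit vectors $b,b'$, the Hermite expansion of the ReLU gives
$$\mathbb E(Z^\top b)_+(Z^\top b')_+=\sum_{p\ge0}c_p\langle b,b'\rangle^p.$$
Here $c_p\ge0$, $c_0=1/(2\pi)$, $\sum_pc_p=1/2$, and $c_p\asymp p^{-5/2}$ for even $p\ge2$. In particular, the covariance of the two neurons is at most $|\langle b,b'\rangle|$ in absolute value.

**Lemma 5.** *For a fixed subspace $E\subseteq\mathbb R^k$ of dimension $p$, with probability at least $1-e^{-t^2/2}$,*
$$\sup_{z\in E,\ \|z\|=1}\|M(z)\|_2\le\sqrt p+\kappa\sqrt N+t.$$

*Proof.* This is a case of the Chevet–Gordon inequality. Let $\Xi$ have rows $\xi_{i,j}$, $j\ge1$. Then $\|M(z)\|_2=\sup_{a\in\mathcal A}a^\top\Xi z$, where $\mathcal A=\{a:\sum_i(\sum_j|a_{ij}|)^2\le1\}$. The set $\mathcal A$ lies in the unit ball and has Gaussian width at most $\kappa\sqrt N$. For $a,a'\in\mathcal A$ and unit vectors $z,z'$,
$$\|az^\top-a'z'^\top\|_F^2\le\|a-a'\|^2+\|z-z'\|^2.$$
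So the Sudakov–Fernique inequality bounds the expected supremum by $\sqrt p+\kappa\sqrt N$. The supremum is 1-Lipschitz in $\Xi$, and Gaussian concentration gives the tail bound. ∎
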